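\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newenvironment{claimproof}{\par\noindent\textit{Proof:} }{\hfill$\lhd$\par\medskip}

\newcommand{\val}{\mathrm{val}}
\newcommand{\util}{\mathrm{util}}
\newcommand{\avgF}{\mathrm{avg}^{F}}
\newcommand{\minF}{\mathrm{min}^{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{Altruistic Hedonic Games Always Have\\ an Approximately Core-Stable Coalition Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an altruistic hedonic game, $n$ players in a network of mutual friendships judge a coalition by their own and their friends' valuations. Verifying core stability is coNP-complete under average- and minimum-based ``equal-treatment'' and ``altruistic-treatment'' preferences. We prove that in each of these four models, every game has a coalition structure, computable in almost linear time, such that no coalition can more than double the utilities of all its members. In the average-based models, no coalition can even raise all its members' utilities by the value of one friend, and this is optimal up to a constant factor. If the weight of a friend is raised from the usual $n$ to $n^2/4$, these two models always have a nonempty strict core, and quadratic weight is necessary. In the minimum-based models, by contrast, gains worth linearly many friends can be unavoidable. Finally, we show that the instability of a given coalition structure can be approximated within a factor of $8$ under minimum-based equal treatment and within $8\sqrt n$ in the other three models, where a factor of $n^{1/2-\delta}$ is NP-hard to achieve for every $\delta>0$.
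\end{abstract}

\section{Introduction}

Hedonic games model how players split into groups when each of them cares only about the members of their own group. The outcome is a coalition structure, that is, a partition of the players into coalitions. It is \emph{core-stable} if no set of players can \emph{block} it by forming a new coalition that all of them prefer. For any class of hedonic games, one wants to know whether such an outcome exists, how to find one, and how close one can get if there is none. The book chapters by Aziz and Savani~\cite{AS} and Bullinger \emph{et al.}~\cite{BER} survey these questions.

We study them for the \emph{altruistic hedonic games} (AHGs) of Nguyen \emph{et al.}~\cite{NRRRS} and Kerkmann \emph{et al.}~\cite{KNRRRSW}. These games build on the friend-oriented preferences of Dimitrov \emph{et al.}~\cite{DBHS}: With $n$ players, a friend in one's coalition is worth $n$ and an enemy is worth $-1$. An altruistic player combines this valuation with the average or the minimum of their friends' valuations. The player's own valuation has priority in the \emph{selfish-first} model (SF), the friends' valuations have priority in the \emph{altruistic-treatment} model (AL), and all count the same in the \emph{equal-treatment} model (EQ). Minimum-based EQ preferences also arise from the notion of loyalty due to Bullinger and Kober~\cite{BK}.

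Under friend-oriented and SF preferences, the connected components of the network of friends form a core-stable coalition structure~\cite{DBHS,KNRRRSW}. For the four more altruistic models, Kerkmann \emph{et al.}~\cite{KNRRRSW} left the existence question open, and Miles~\cite{Mil} conjectured a positive answer in the average-based case. Rothe and Schlotter~\cite{RS} recently proved that verifying core stability is coNP-complete in all four models, and they asked about existence, about the strict core, and about approximability. Their reductions are our starting point. The blocking coalitions in them are worth only about one enemy more to some of their members than the status quo. This leaves open whether altruism can cause any substantial instability, and whether substantial instability is hard to detect.

To measure instability, we use the relaxation of Fanelli \emph{et al.}~\cite{FMM}, who studied it for fractional hedonic games (see also Demeulemeester and Peters~\cite{DP}): A coalition structure is \emph{$\alpha$-core-stable} if no coalition improves the utilities of all its members by a factor of more than~$\alpha$. We also consider its additive counterpart. The task of estimating how far a given outcome is from the core was called \emph{auditing} by Munagala \emph{et al.}~\cite{MSW}, who studied it for a different relaxation in participatory budgeting.

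Our main result is that \emph{in each of the four models, every AHG has a $2$-core-stable coalition structure, and one can be found in almost linear time} (Theorems~\ref{thm:min-upper} and~\ref{thm:avg-upper}). The two ways of aggregating turn out to behave quite differently.
\begin{itemize}
\item Average-based AHGs are stable up to one friend: Compared with the connected components, every coalition has a member who would gain less than~$n$. This is optimal up to a constant factor (Theorem~\ref{thm:avg-lower}). The remaining instability is due to the choice of $n$ as the weight of a friend. Any larger weight encodes the same friend-oriented preferences, and from weight $n^2/4$ on, the components are even strictly core-stable. For some constant $c>0$, weight $cn^2$ does not suffice for a nonempty core.
\item Minimum-based AHGs need a multiplicative relaxation. There are networks in which, whatever the weight of a friend, every coalition structure is blocked by players who all gain the value of $\Omega(n)$ friends, and a factor bounded away from~$1$ (Theorem~\ref{thm:min-lower}).
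\item With the usual weight $n$, a given coalition structure can be audited within a factor of~$8$ under minimum-based EQ preferences. In the other three models we achieve $8\sqrt n$, and the exponent $1/2$ is optimal unless $\mathrm P=\mathrm{NP}$ (Theorems~\ref{thm:audit} and~\ref{thm:hard}). For these three models, our reduction also shows that verifying strict core stability is coNP-complete.
\end{itemize}

\section{Preliminaries}

Let $N$ be a set of $n$ players. A \emph{coalition} is a nonempty subset of~$N$, and a \emph{coalition structure} $\Gamma$ is a partition of $N$ into coalitions. We write $\Gamma(i)$ for the coalition of player~$i$. The \emph{network of friends} is a simple, undirected graph $G=(N,\EE)$. Adjacent players are \emph{friends}, and other pairs of distinct players are \emph{enemies}. Let $F_i$ be the set of $i$'s friends, $d(i)=|F_i|$, and $d_C(i)=|F_i\cap C|$. For an integer \emph{friend weight} $W\ge n$, the \emph{valuation} of a coalition $C$ by a player $i\in C$ is
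\begin{equation}\label{eq:val}
\val_i(C)=W d_C(i)-\bigl(|C|-1-d_C(i)\bigr)=(W+1)\,d_C(i)-|C|+1 .
\end{equation}
The standard model~\cite{KNRRRSW,RS} has $W=n$. For every $W\ge n$, the valuation ranks coalitions by the number of friends and breaks ties in favor of fewer enemies.

Let $\avgF_i(C)$ and $\minF_i(C)$ be the average and the minimum of $\val_j(C)$ over $j\in F_i\cap C$; both are zero if this set is empty. Define $\mathrm{avg}^{F+}_i(C)$ and $\mathrm{min}^{F+}_i(C)$ in the same way over $(F_i\cap C)\cup\{i\}$. The \emph{utilities} in the four models are
\begin{align*}
\util^{\text{avg-EQ}}_i(C)&=\mathrm{avg}^{F+}_i(C), &
\util^{\text{min-EQ}}_i(C)&=\mathrm{min}^{F+}_i(C),\\
\util^{\text{avg-AL}}_i(C)&=\frac{\val_i(C)+w\cdot\avgF_i(C)}{w+1}, &
\util^{\text{min-AL}}_i(C)&=\frac{\val_i(C)+w\cdot\minF_i(C)}{w+1},
\end{align*}
where $w\ge n^4$ is arbitrary. We have divided the usual AL utilities by $w+1$. This changes neither preferences nor ratios, and it puts all utilities on the scale of the valuations. All players of an AHG follow the same model. We omit the superscript and write $\util_i(\Gamma)=\util_i(\Gamma(i))$.

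Let $\alpha\ge1$ and $g\ge0$. A coalition $C$ \emph{$\alpha$-blocks} $\Gamma$ if $\util_i(C)>\alpha\cdot\util_i(\Gamma)$ for all $i\in C$, and it \emph{blocks $\Gamma$ with margin~$g$} if $\util_i(C)>\util_i(\Gamma)+g$ for all $i\in C$. We call $\Gamma$ \emph{$\alpha$-core-stable} if no coalition $\alpha$-blocks it; for $\alpha=1$, this is \emph{core stability}. Further, $\Gamma$ is \emph{strictly core-stable} if no coalition makes all its members at least as well off as in~$\Gamma$ and one of them better off.

\begin{example}
Let $n=W=4$, let players $1$, $2$, and $3$ form a triangle, and let $3$ be the only friend of player~$4$. Their valuations of $N$ are $7$, $7$, $12$, and $2$, so their min-EQ utilities from $\Gamma=\{N\}$ are $7$, $7$, $2$, and $2$. The triangle gives each of its members utility~$8$. It therefore $\alpha$-blocks $\Gamma$ exactly if $\alpha<8/7$, and it blocks $\Gamma$ with margin $g$ exactly if $g<1$. In the avg-EQ model it does not block, as player~$1$ has utility $26/3$ in~$\Gamma$.
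\end{example}

For $\kappa\ge1$, we consider the following approximate version of the verification problem.
\begin{center}\small
\begin{tabular}{lp{0.7\textwidth}}
\toprule
\multicolumn{2}{c}{\textsc{$\kappa$-Auditing-of-Core-Stability}}\\
\midrule
\textbf{Given:}& An AHG with $W=n$, a coalition structure $\Gamma$, and a rational number $\beta\ge1$.\\
\textbf{Task:}& Output a coalition that $\beta$-blocks $\Gamma$, or correctly report that $\Gamma$ is $\kappa\beta$-core-stable.\\
\bottomrule
\end{tabular}
\end{center}

We write $G[M]$ for the subgraph induced by $M\subseteq N$. A set $M$ is \emph{$k$-dense} if $d_M(i)\ge k$ for all $i\in M$. Unions of $k$-dense sets are $k$-dense, so every set has a unique largest $k$-dense subset (known in graph theory as its $k$-core). It can be found in linear time by repeatedly deleting vertices of degree less than~$k$. If $M$ has no nonempty $(k+1)$-dense subset, then $G[M]$ is \emph{$k$-degenerate}. In that case, the deletion order shows that every $M'\subseteq M$ spans at most $k|M'|$ edges, and it yields a proper coloring of $G[M]$ with $k+1$ colors~\cite{MB}.

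\section{Approximate Core Stability in AHGs}

To show that a coalition structure is approximately stable, we need to find in every coalition a player who gains little from it. For minimum-based preferences, we sort the players into layers of geometrically decreasing density and find a player in some layer who has a poorly connected friend. For average-based preferences, we keep the connected components together and pick a player who retains the largest fraction of their friends. Both lower bounds use networks made of a few large cliques. Stability forces these cliques to stay almost intact, so that they act like single players with cyclic preferences.

The following estimates let us pass between utilities and numbers of friends.

\begin{observation}\label{obs}
Let $C$ be a coalition and $i\in C$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $W(d_C(i)-1)+W/n\le\val_i(C)\le Wd_C(i)$.
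\item If $i$ has no friend in $C$, then $\util_i(C)\le0$. Otherwise, $\util_i(C)$ lies between the smallest and the largest valuation of $C$ among $i$ and $i$'s friends in~$C$.
\item In both min-based models, $\util_i(C)\le Wd_C(j)+W/n$ for every $j\in F_i\cap C$.
\end{enumerate}
\end{observation}

\begin{proof}
Part~(i) holds because $i$ has at most $n-1\le W-W/n$ enemies, and (ii) is immediate from the definitions. Part~(iii) follows from~(i), since the term $\val_i(C)/(w+1)$ of the AL utility is at most $Wn/n^4\le W/n$.
\end{proof}

\subsection{Min-Based EQ and AL AHGs}

One coalition structure works for both min-based models.

\begin{theorem}\label{thm:min-upper}
Every min-based EQ or AL AHG has a $2$-core-stable coalition structure, and one can be computed in time $O((n+|\EE|)\log n)$.
\end{theorem}

\begin{proof}
We peel off dense layers until only a forest is left.

\step{Construction.}
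For $m=\lceil\log_2 n\rceil,\dots,1,0$, in this order, let the \emph{layer} $L_m$ be the largest $(2^m+1)$-dense set of players not contained in an earlier layer. The first layer is empty. Let $R$ be the set of players left at the end. It has no nonempty $2$-dense subset, so $G[R]$ is a forest.

Root each tree of this forest and go through its players by increasing depth. Whenever the current player is unpaired and has a child, pair them with one of their children. No child of the current player can have been paired before. In the end, every player who has a child is paired.

Let $\Gamma$ consist of the nonempty layers, the pairs, and the remaining players as singletons. Each layer takes linear time to compute, and so does the pairing. Singletons have utility~$0$, paired players have utility~$W$, and by Observation~\ref{obs},
\begin{equation}\label{eq:layer}
\util_i(\Gamma)\ge 2^mW+W/n\qquad\text{for all }i\in L_m .
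\end{equation}

\step{Proof of correctness.}
The maximality of the layers has two consequences.
\begin{enumerate}[label=(L\arabic*),nosep]
\item A player in $R$, or in a layer $L_k$ with $k<m$, has at most $2^m$ friends in~$L_m$. Otherwise, this player could be added to~$L_m$.
\item Every nonempty $M\subseteq L_k$ has a member with at most $2^{k+1}$ friends in~$M$. Otherwise, $M$ would be contained in $L_{k+1}$.
\end{enumerate}
\smallskip
Suppose that a coalition $C$ $2$-blocks~$\Gamma$. All its members have positive utility from $C$, so each of them has a friend in~$C$.

\begin{claim}\label{clm:witness}
There are friends $i,j\in C$ and an index $m$ such that $i\in L_m$ and $d_C(j)\le2^{m+1}$.
\end{claim}

\begin{claimproof}
First assume $C\cap R=\emptyset$, and let $k$ be the smallest index with $C\cap L_k\neq\emptyset$. By~(L2), some $j\in C\cap L_k$ has at most $2^{k+1}$ friends in $C\cap L_k$. Let $m\ge k$ be the largest index such that $j$ has a friend $i\in C\cap L_m$. By~(L1),
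\[
d_C(j)\le 2^{k+1}+\sum_{\ell=k+1}^m2^\ell=2^{m+1}.
\]

Now assume $C\cap R\ne\emptyset$, and let $j$ be a player of largest depth in $C\cap R$. The only possible friend of $j$ in $C\cap R$ is $j$'s parent~$p$. If $p$ were $j$'s only friend in~$C$, then Observation~\ref{obs}(iii) would give $\util_p(C)\le W+W/n\le 2W$. This is impossible because $p$ is paired and $C$ $2$-blocks~$\Gamma$. So there is a largest index $m$ such that $j$ has a friend $i\in C\cap L_m$, and (L1) gives $d_C(j)\le1+\sum_{\ell=0}^m2^\ell=2^{m+1}$.
\end{claimproof}

For the player $i$ from Claim~\ref{clm:witness}, Observation~\ref{obs}(iii) and~\eqref{eq:layer} yield $\util_i(C)\le2^{m+1}W+W/n<2\cdot\util_i(\Gamma)$, a contradiction.
\end{proof}

Apart from singletons having utility~$0$, the proof uses only Observation~\ref{obs}. It therefore also applies if the players take the minimum valuation over everybody within some distance $k\ge1$ of them in $G[C]$, as in the iterated loyal variants of Bullinger and Kober~\cite{BK}.

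Next, we show that the factor $2$ cannot be replaced by $1+o(1)$, and that no guarantee worth $o(n)$ friends is possible. The cycle in our construction is that of the unsolvable roommates instance of Gale and Shapley~\cite{GS}. The main task is to keep the players from escaping it by merging or splitting cliques.

\begin{theorem}\label{thm:min-lower}
For every integer $s\ge32$, there is a network on $n=1386s$ players with the following property. In both min-based models and for every $W\ge n$, every coalition structure is blocked with margin $sW$ and is not $(1+\frac1{257})$-core-stable.
\end{theorem}

\begin{proof}
Indices $k\in\{1,2,3\}$ are taken modulo~$3$.

\step{Construction.}
For each $k$, create three cliques $X_k$, $Z_k$, and $U_k$ of sizes $210s$, $245s$, and $7s$. Split each clique into seven blocks of equal size, numbered modulo~$7$. Make every player in block $b$ of $U_k$ a friend of all players in blocks $b,b+1$ of $X_k$, in blocks $b,\dots,b+3$ of $X_{k+1}$, and in blocks $b,b+1$ of $Z_k$. Thus a player in $U_k$ has $60s$, $120s$, and $70s$ friends in $X_k$, $X_{k+1}$, and $Z_k$, respectively. The players of these three cliques have $2s$, $4s$, and $2s$ friends in $U_k$, respectively.

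Finally, give each player in $Z_k$ exactly one friend in $X_{k+2}$, using each player of $X_{k+2}$ at most twice. Nobody has more than $257s$ friends.

\step{Proof of correctness.}
Fix a coalition structure~$\Gamma$. The \emph{level} $\lambda(i)$ of a player $i$ is the minimum of $d_{\Gamma(i)}(j)$ over all friends $j$ of $i$ in $\Gamma(i)$, or $0$ if there is no such friend. Call a coalition $D$ \emph{good} if, for each $i\in D$, player $i$ and all of $i$'s friends in $D$ have at least $\lambda(i)+s+2$ friends in~$D$. By Observation~\ref{obs}, every member $i$ of a good coalition $D$ satisfies
\[
\util_i(D)\ge W(\lambda(i)+s+1)+W/n>\util_i(\Gamma)+sW .
\]
Since $\util_i(\Gamma)\le257sW$, it suffices to find a good coalition. Suppose there is none.

Call a player \emph{exceptional} if their coalition in $\Gamma$ has more than $200s$ members and contains nobody else from their clique. At most six coalitions are that large, so each clique has at most six exceptional players. Every other player either has level less than $200s$ or shares a coalition with another member of their clique.

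\begin{claim}\label{clm:main}
For each $k$, some coalition in $\Gamma$ contains all but at most $8s$ players of $X_k$, and some coalition contains all but at most $4s$ players of~$Z_k$.
\end{claim}

\begin{claimproof}
Let $Q$ be $X_k$ or $Z_k$. Its members have at most $e$ friends outside $Q$, where $e=6s+2$ or $e=2s+1$, respectively. The nonexceptional players of $Q$ form a clique in which everybody has at least $|Q|-7$ friends. As this clique is not good, it contains a player $i$ with $\lambda(i)\ge|Q|-s-8>200s$. Hence $\Gamma(i)$ contains another member of $Q$, which gives $\lambda(i)\le|Q\cap\Gamma(i)|-1+e$. It follows that $|Q\setminus\Gamma(i)|\le e+s+7$, which is at most $8s$ or $4s$, respectively.
\end{claimproof}

Let $X_k^*$ and $Z_k^*$ be the intersections of $X_k$ and $Z_k$ with these coalitions. We call them the \emph{main parts}. An index $k$ is \emph{active} if $X_k^*$, $X_{k+1}^*$, and $Z_k^*$ lie in the same coalition.

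\begin{claim}\label{clm:active}
At most one index is active.
\end{claim}

\begin{claimproof}
Otherwise, some $k$ and $k+1$ are both active, so $Z_k^*$ and $X_{k+2}^*$ lie in the same coalition. At least $245s-4s-2\cdot8s=225s$ players of $Z_k^*$ have a friend in $X_{k+2}^*$. Their levels are at most $216s+1$, since no player of $X_{k+2}$ has more friends than that. They form a clique, and this clique is good because $225s-1\ge217s+3$.
\end{claimproof}

By symmetry, assume that $1$ and $3$ are not active. For $k\in\{1,3\}$, the coalition of any player in $U_k$ misses one of $X_k^*$, $X_{k+1}^*$, and $Z_k^*$. By Claim~\ref{clm:main}, we get
\begin{equation}\label{eq:inactive}
d_{\Gamma(j)}(j)\le257s-60s+8s=205s\qquad\text{for all }j\in U_1\cup U_3.
\end{equation}
Set $t(U_1)=205s$, $t(X_1)=210s+1$, $t(X_2)=212s+1$, and $t(Z_1)=245s$.

\begin{claim}\label{clm:levels}
Each $Q\in\{U_1,X_1,X_2,Z_1\}$ has at most seven players of level greater than $t(Q)$.
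\end{claim}

\begin{claimproof}
By~\eqref{eq:inactive}, all nonexceptional players of $U_1$ have level at most $205s$. Let $Q\neq U_1$. By Claim~\ref{clm:main}, the nonexceptional players of $Q$ outside its main part have level at most $200s$. Players in the main part who have a friend from $U_1\cup U_3$ in their coalition have level at most $205s$, again by~\eqref{eq:inactive}. Each remaining player in the main part has at most $t(Q)$ friends in their coalition; for $X_2$, this count includes $2s$ friends in~$U_2$. These remaining players are friends with each other, so their levels are at most $t(Q)$ unless there is only one of them.
\end{claimproof}

Obtain $D$ from $U_1\cup X_1\cup X_2\cup Z_1$ by deleting the at most $28$ players described in Claim~\ref{clm:levels}. The remaining players of $U_1$, $X_1$, $X_2$, and $Z_1$ have at least
\[
257s-29,\qquad 212s-29,\qquad 214s-29,\qquad\text{and}\qquad 247s-29
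\]
friends in $D$, respectively. Since $s\ge32$, the bound for each clique $Q$ is at least $t(Q)+s+2$, and all four bounds are at least $t(U_1)+s+2$. The bound for $U_1$ is the largest, and there are no friendships between $X_1$, $X_2$, and $Z_1$. Hence $D$ is good, a contradiction.
\end{proof}

\subsection{Average-Based EQ and AL AHGs}

For a player $i\in C$ with a friend in $C$, consider the average number of friends among $i$'s friends, without and with~$i$:
\[
a_C(i)=\frac{1}{d_C(i)}\sum_{j\in F_i\cap C}d_C(j)
\qquad\text{and}\qquad
a^+_C(i)=\frac{d_C(i)}{d_C(i)+1}\bigl(1+a_C(i)\bigr).
\]
Set $\varphi_C(i)=a^+_C(i)$ in the avg-EQ model and $\varphi_C(i)=(d_C(i)+w\,a_C(i))/(w+1)$ in the avg-AL model. By~\eqref{eq:val} and Observation~\ref{obs}(i),
\begin{equation}\label{eq:phi}
\util_i(C)=(W+1)\varphi_C(i)-|C|+1\le W\varphi_C(i).
\end{equation}

A player can raise these averages by abandoning poorly connected friends. The next proposition shows that the members of a coalition can never all do so at once. Choosing a coordinate of maximum ratio, as we do in its proof, is the device behind the Collatz--Wielandt bounds for nonnegative matrices~\cite{Wie}.

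\begin{proposition}\label{prop:ratio}
Let $K$ be the vertex set of a connected component of~$G$, and let $D\subsetneq K$ be a coalition in which everybody has a friend. Then some $i\in D$ satisfies
\[
a_D(i)\le\frac1{d(i)}\sum_{j\in F_i\cap D}d(j),\qquad
a_K(i)-a_D(i)\ge\max\Bigl\{\frac1{d(i)},\frac1{|D|}\Bigr\},\qquad
a^+_K(i)-a^+_D(i)\ge\frac1{|D|}.
\]
\end{proposition}

\begin{proof}
Let $\rho\in(0,1]$ be the maximum of $d_D(j)/d(j)$ over $j\in D$, and let $M\subseteq D$ be the set of players attaining it. Since $G[K]$ is connected and $M\ne K$, some $i\in M$ has a friend outside~$M$. Write $x=d(i)$ and $y=d_D(i)=\rho x$. As $d_D(j)\le\rho\, d(j)$ for all $j\in D$, the first inequality follows. Next, consider
\[
\Delta=x\bigl(a_K(i)-a_D(i)\bigr)=\sum_{j\in F_i\setminus D}d(j)+\sum_{j\in F_i\cap D}\Bigl(d(j)-\frac{d_D(j)}{\rho}\Bigr).
\]
All summands are nonnegative. If $\rho<1$, the first sum is at least $x-y\ge1$. If $\rho=1$, then $x=y$, and a friend of $i$ outside $M$ contributes at least $1$ to the second sum. In both cases, $\Delta\ge\max\{1,x-y\}$. Hence $\Delta/x\ge1/x$ and $\Delta/x\ge1/(y+1)\ge1/|D|$, which is the second inequality. Finally,
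\[
a^+_K(i)-a^+_D(i)=\frac{\Delta}{x+1}+\frac{(1+a_D(i))(x-y)}{(x+1)(y+1)}
\ge\frac{(y+1)+(x-y)}{(x+1)(y+1)}=\frac1{y+1}\ge\frac1{|D|}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:avg-upper}
In an average-based EQ or AL AHG, let $\Gamma$ be the partition of the players into the connected components of~$G$, which can be computed in linear time.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item Every coalition $C$ contains a player $i$ with $\util_i(C)<\util_i(\Gamma)+n$.
\item If $W\ge|K|^2/4$ for all $K\in\Gamma$, and in particular if $W\ge n^2/4$, then $\Gamma$ is strictly core-stable.
\item $\Gamma$ is $2$-core-stable.
\end{enumerate}
\end{theorem}

\begin{proof}
All valuations in $\Gamma$ are nonnegative, and they are positive in components with at least two players. It suffices to consider a coalition $C\notin\Gamma$. Choose $K\in\Gamma$ such that $D=C\cap K$ is nonempty. The players in $C\setminus D$ are enemies of everybody in~$D$, so $\util_i(C)\le\util_i(D)$ for all $i\in D$, with strict inequality if $C\ne D$.

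If $D=K$, the members of $D$ are worse off in $C$ than in~$\Gamma$. If $D\ne K$ and some $i\in D$ has no friend in $D$, then $\util_i(C)\le0<\util_i(\Gamma)$. In either case, $C$ violates none of the three statements. We may thus assume that Proposition~\ref{prop:ratio} applies to~$D$; in particular, $|K|\ge3$. Let $i$ be the player it provides.

\step{Proof of (a) and (b).}
By~\eqref{eq:phi} and $d_D(i)\le d(i)$, we have in both models
\[
\util_i(D)-\util_i(K)\le|K|-|D|-\frac{w}{w+1}\cdot\frac{W+1}{|D|}.
\]
The right-hand side is less than~$n$, which proves~(a). Let $q=|K|^2/4$. If $W\ge q$, then $w>q$ implies $\frac{w}{w+1}(W+1)>q\ge|D|(|K|-|D|)$. So $i$ is worse off in $C$ than in $\Gamma$, which proves~(b).

\step{Proof of (c) for EQ preferences.}
By Observation~\ref{obs}(i), $\util_i(D)\le Wa^+_D(i)$ and $\util_i(K)\ge W(a^+_K(i)-1)$. It is therefore enough to show $a^+_D(i)\le2(a^+_K(i)-1)$. If $a^+_K(i)\ge2$, this follows from $a^+_D(i)\le a^+_K(i)$. Otherwise, with $x=d(i)$, the integer $\sum_{j\in F_i}d(j)$ is less than $x+2$, so $a_K(i)\le1+1/x$. Since $1\le a_D(i)\le a_K(i)-1/x$, we get $a_D(i)=1$ and $a_K(i)=1+1/x$. Hence $a^+_D(i)\le 2x/(x+1)=2(a^+_K(i)-1)$.

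\step{Proof of (c) for AL preferences.}
A player $j\in K$ with $d(j)\ge2$ has at most $n-3$ enemies, so
\begin{equation}\label{eq:six}
Wd(j)\le2\,\val_j(K)-6 .
\end{equation}
We claim that some $\ell\in D$ satisfies $\avgF_\ell(D)\le2\,\avgF_\ell(K)-6/n$. If $D$ contains a player $\ell$ with $d(\ell)=1$, then $\ell$'s friend $j$ lies in $D$, and $d(j)\ge2$ because $|K|\ge3$. The claim then follows from~\eqref{eq:six}. Otherwise, \eqref{eq:six} holds for all $j\in D$, and we take $\ell=i$. The first inequality of Proposition~\ref{prop:ratio} gives
\[
\avgF_i(D)\le Wa_D(i)\le\frac1{d(i)}\sum_{j\in F_i\cap D}\bigl(2\,\val_j(K)-6\bigr)\le2\,\avgF_i(K)-\frac6n ,
\]
as claimed. Since $\val_\ell(D)\le\val_\ell(K)+n$ and $6w/n>n$, we obtain $\util_\ell(D)<2\cdot\util_\ell(K)$.
\end{proof}

Parts~(a) and~(b) are both optimal up to constant factors, even if one may choose any coalition structure. For part~(a), take $W=n$ in the following theorem.

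\begin{theorem}\label{thm:avg-lower}
There is a constant $c>0$ with the following property. For every multiple $n$ of~$6$ and every friend weight $W$ with $n\le W\le cn^2$, there is a network on $n$ players in which, in both average-based models, every coalition structure is blocked with margin $n/150$.
\end{theorem}

\begin{proof}
We simulate the six-player additively separable game with empty core due to Aziz \emph{et al.}~\cite{ABS}, with a different negative value. Its players, which we call \emph{types}, are $1,\dots,6$, and its symmetric values are
\[
x_{12}=x_{34}=x_{56}=6,\qquad x_{23}=x_{45}=x_{61}=5,\qquad x_{13}=x_{35}=x_{51}=4,
\]
and $x_{uv}=-20$ for all other pairs. In a set $S$ of types, $u\in S$ receives $x_u(S)=\sum_{v\in S\setminus\{u\}}x_{uv}$.

We recall why, for every partition of the types, some set $S$ gives each of its members at least $1$ more. If a part contains a negative pair, either type of this pair gains by being alone. Otherwise, each part has at most two members or is one of $\{1,3,5\}$, $\{1,2,3\}$, $\{3,4,5\}$, and $\{5,6,1\}$. Each of the last three sets pays its members $10$, $11$, and $9$, in the order listed, whereas all other possible parts pay at most~$8$. If none of the three is a part, take $S=\{1,2,3\}$. If one is, then by symmetry it is $\{1,2,3\}$, and we take $S=\{3,4,5\}$.

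\step{Construction.}
Let $m=n/6$ and $s=\lfloor m^2/(20(W+1))\rfloor\le m/120$. Create cliques $Q_1,\dots,Q_6$ of size~$m$. Join any two cliques $Q_u$ and $Q_v$ by a matching with $(x_{uv}+20)s$ edges, such that no player is in two of these matchings. This is possible because at most $99s\le m$ players are needed in each clique. Nobody has more than $m$ friends.

\step{Proof of correctness.}
Since $n\ge1/c$, choosing $c$ small ensures $m\ge30$. All constants hidden in the $O$-notation below are absolute. Suppose that some $\Gamma$ is not blocked with margin $n/150$.

\begin{claim}\label{clm:avg-main}
For each $u$, some coalition in $\Gamma$ contains at least $m-14$ players of $Q_u$.
\end{claim}

\begin{claimproof}
Assume otherwise. Let $i\in Q_u$ and $q=|Q_u\cap\Gamma(i)|\le m-15$. Each player in $Q_u\cap\Gamma(i)$ has at most $q$ friends in $\Gamma(i)$, and $i$ has at most one friend outside $Q_u$. If $q\ge2$, then convexity in $q$ gives
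\[
\varphi_{\Gamma(i)}(i)\le q-1+\frac mq\le\max\Bigl\{\frac m2+1,\;m-16+\frac m{m-15}\Bigr\}\le m-14,
\]
so $\util_i(\Gamma)\le W(m-14)$. The same bound on the utility holds if $|\Gamma(i)|\le m/2$. At most $11$ coalitions have more than $m/2$ members, so the bound holds for all but at most $11$ players of~$Q_u$. The players for whom it holds form a clique that gives each of them utility at least $W(m-12)$. They all gain at least $2W$, a contradiction.
\end{claimproof}

Let $Q_u^*$ be the intersection of $Q_u$ with the coalition from Claim~\ref{clm:avg-main}. Set $p_u=|Q_u^*|$ and $b_u=(W+1)(p_u-1)-m$.

\begin{claim}\label{clm:simulate}
Let $C$ be a coalition in $\Gamma$ or a union of some of the sets $Q_v^*$, and let $S=\{v\mid Q_v^*\subseteq C\}$. For all $u\in S$ and $i\in Q_u^*$,
\[
\util_i(C)\le b_u+\frac m{20}\,x_u(S)+O(W/m).
\]
If $C$ is a union of sets $Q_v^*$, then equality holds up to an error of $O(W/m)$.
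\end{claim}

\begin{claimproof}
We have $C\cap Q_v=Q_v^*$ for $v\in S$ and $|C\cap Q_v|\le14$ for $v\notin S$. Hence $|C|=m|S|\pm O(1)$. With $B=x_u(S)+20(|S|-1)$, the number of players in $Q_u^*$ who have a friend in $C\setminus Q_u$ is $sB\pm O(1)$. These players have $p_u$ friends in~$C$, and the other players in $Q_u^*$ have $p_u-1$. So the average of $d_C(j)$ over $j\in Q_u^*\setminus\{i\}$ is
\[
p_u-1+sB/m\pm O(1/m),
\]
which is $m\pm O(1)$.

The weighted average $\varphi_C(i)$ involves at most two further players, each with weight $O(1/m)$. One is $i$, with $d_C(i)=m\pm O(1)$. The other is a possible friend $j\in C\setminus Q_u$ of~$i$. We always have $d_C(j)\le m$, and if $C$ is a union of sets $Q_v^*$, then also $d_C(j)\ge m-15$. Thus $\varphi_C(i)\le p_u-1+sB/m+O(1/m)$, with equality up to $O(1/m)$ in the latter case. Now apply~\eqref{eq:phi}, using $(W+1)s/m=m/20\pm O(W/m)$ and $W/m\ge1$.
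\end{claimproof}

Partition the types by putting $u$ and $v$ together if $Q_u^*$ and $Q_v^*$ lie in the same coalition of~$\Gamma$. Let $S$ be a set of types that gives each of its members at least $1$ more than this partition. By Claim~\ref{clm:simulate}, every member of the coalition $\bigcup_{u\in S}Q_u^*$ gains at least $m/20-O(W/m)$ over~$\Gamma$. As $W/m\le36cm$, this exceeds $m/25=n/150$ if $c$ is small enough, a contradiction.
\end{proof}

\section{Auditing Core Stability in AHGs}

We now turn to estimating the instability of a given coalition structure. Throughout this section, $W=n$. What separates min-EQ preferences from the other three models is how they treat stars. If a coalition induces a star with $t\ge1$ leaves, its center has valuation $nt$ and each leaf has valuation $n-t+1>0$. Under min-AL, avg-EQ, and avg-AL preferences, a leaf gives weight at least $1/2$ to the center's valuation. So in these three models,
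\begin{equation}\label{eq:star}
\text{each leaf has utility in }[nt/2,\,nt],\text{ and the center has utility at least }n-t+1 .
\end{equation}

\begin{theorem}\label{thm:audit}
\textsc{$\kappa$-Auditing-of-Core-Stability} can be solved in polynomial time with $\kappa=8$ for min-based EQ AHGs, and with $\kappa=8\sqrt n$ for min-based AL and for average-based EQ and AL AHGs.
\end{theorem}

\begin{proof}
Let $s_i=\beta\cdot\util_i(\Gamma)/n$, so that $C$ $\beta$-blocks $\Gamma$ exactly if $\util_i(C)>ns_i$ for all $i\in C$. For a positive integer $\tau$, let $N_\tau=\{i\mid s_i\le\tau\}$.

\step{Algorithm.}
Perform the following tests in order, and stop as soon as one succeeds.
\begin{enumerate}[label=(T\arabic*),nosep]
\item If $s_i<0$ for some $i$, output $\{i\}$.
\item If $s_i,s_j<1$ for two friends $i$ and $j$, output $\{i,j\}$.
\item If $N_\tau$ has a nonempty $(\tau+1)$-dense subset for some $\tau\le n$, output this subset.
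\item Skip this test in the min-EQ model. For each $\tau\le n/4$, properly color $G[N_\tau]$ with $\tau+1$ colors. If a player $h\in N_\tau$ with $s_h<1/2$ has $2\tau+1$ friends of the same color, output the star formed by $h$ and these friends.
\end{enumerate}
If all tests fail, report that $\Gamma$ is $\kappa\beta$-core-stable. Once (T3) has failed, $G[N_\tau]$ is $\tau$-degenerate for every~$\tau$, so the colorings in (T4) can be found in polynomial time.

\step{Proof of correctness.}
Any coalition output by the algorithm $\beta$-blocks~$\Gamma$. Its members have utility $0$ in~(T1), utility $n$ in~(T2), and utility greater than $n\tau$ in~(T3). In~(T4), by~\eqref{eq:star}, the leaves have utility greater than $n\tau$, and $h$ has utility at least $n-2\tau\ge n/2$.

Suppose that all tests fail, but some coalition $C$ satisfies $\util_i(C)>\kappa ns_i$ for all $i\in C$. Since (T1) failed, everybody in $C$ has a friend in~$C$. Since (T2) failed, $\max\{s_i,s_j\}\ge1$ for any two friends $i$ and~$j$.

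\smallskip\noindent\emph{Min-EQ preferences.}
Label each edge $\{i,j\}$ of $G[C]$ with the least power of two that is at least $\max\{s_i,s_j\}$. For $j\in C$, let $\tau_j$ be the largest label of an edge at~$j$. Such an edge has an endpoint $i$, possibly $j$ itself, with $s_i>\tau_j/2$. Then $nd_C(j)\ge\val_j(C)\ge\util_i(C)>8ns_i$, so $d_C(j)>4\tau_j$. Hence $G[C]$ has more than $2\sum_{j\in C}\tau_j$ edges.

On the other hand, an edge with label $\tau$ has both endpoints in $\{j\in C\cap N_\tau\mid\tau_j\ge\tau\}$. By degeneracy, there are at most $\tau\cdot|\{j\in C\mid\tau_j\ge\tau\}|$ such edges. Summing over all labels, $G[C]$ has at most $\sum_{j\in C}(1+2+4+\dots+\tau_j)<2\sum_{j\in C}\tau_j$ edges, a contradiction.

\smallskip\noindent\emph{The other three models.}
Here $\util_j(C)\le n(1+a_C(j))\le2n\,a_C(j)$, so
\begin{equation}\label{eq:large}
a_C(j)>4\sqrt n\,s_j\qquad\text{for all }j\in C.
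\end{equation}
Choose $i\in C$ with maximum $s_i$, and let $\tau=\lceil s_i\rceil$. Then $C\subseteq N_\tau$, $s_i\ge1$, and $\tau<2s_i$. From $a_C(i)<n$ and~\eqref{eq:large}, we get $n>16$ and $\tau<\sqrt n/2<n/4$.

By~\eqref{eq:large}, some friend $h\in C$ of $i$ has $d_C(h)>2\tau\sqrt n$. The degrees in $G[C]$ sum to at most $2\tau n$, so $a_C(h)\le2\tau n/d_C(h)<\sqrt n$. Applying~\eqref{eq:large} to $h$ now gives $s_h<1/4$. Moreover, some color class of $G[N_\tau]$ contains more than $2\tau\sqrt n/(\tau+1)\ge\sqrt n>2\tau$ friends of~$h$. Thus (T4) would have succeeded, a contradiction.
\end{proof}

The exponent in the factor $8\sqrt n$ is optimal unless $\mathrm P=\mathrm{NP}$. As in the reductions of Rothe and Schlotter~\cite{RS}, we use gadgets that form coalitions in $\Gamma$ and thereby fix the utilities that a blocking coalition has to beat. Our gadgets are stars.

\begin{theorem}\label{thm:hard}
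Let $0<\delta<1/2$. For min-based AL AHGs and for average-based EQ and AL AHGs with $W=n$, it is NP-hard to distinguish coalition structures that are not $n^{1/2-\delta}$-core-stable from those that are strictly core-stable. In particular, verifying strict core stability is coNP-complete in these three models.
\end{theorem}

\begin{proof}
Zuckerman~\cite{Zuc} showed that, for every $\varepsilon>0$, it is NP-hard to distinguish $h$-vertex graphs that have an independent set of size at least $h^{1-\varepsilon}$ from those whose independent sets all have size at most~$h^\varepsilon$. Let $H=(V,E)$ be such a graph, where $\varepsilon$ is chosen so that $(1-2\varepsilon)/(2+\varepsilon)>1/2-\delta$. We may assume that $h=|V|$ is sufficiently large.

\step{Construction.}
Set $k=\lceil h^\varepsilon\rceil$, $r=h+1$, and $t=5rk$. Take $r$ disjoint copies of $H$, and call their vertices \emph{vertex players}. Add a player $z$ who is a friend of all vertex players. For each $v\in V$, add a player $c_v$ whose friends are the $r$ copies of $v$ and $t-r$ new \emph{dummy players}, who have no other friends. Together with these friends, $c_v$ forms a star $S_v$ with $t$ leaves. Let $\Gamma=\{S_v\mid v\in V\}\cup\{\{z\}\}$. The number of players is $n=h(t+1)+1=O(h^{2+\varepsilon})$.

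\step{Proof of correctness.}
Assume first that $H$ has an independent set of size at least $h^{1-\varepsilon}$. Its $r$ copies form a star with center~$z$. By~\eqref{eq:star}, this star raises $z$'s utility from $0$ to a positive value, and it raises the utility of each leaf by a factor of at least $rh^{1-\varepsilon}/(2t)\ge h^{1-2\varepsilon}/20>n^{1/2-\delta}$. So $\Gamma$ is not $n^{1/2-\delta}$-core-stable.

Now assume that all independent sets of $H$ have size at most~$k$, and let $C\notin\Gamma$ be a coalition. We show that some member of $C$ is worse off than in $\Gamma$, or that none is better off.

Suppose that $C$ contains a dummy player $i\in S_v$. If $c_v\notin C$, then $i$ is worse off. Otherwise, $\val_{c_v}(C)\le\val_{c_v}(S_v)-1$, as $S_v$ is the only coalition with all friends and no enemies of~$c_v$. Since $i$'s own valuation grows by less than $n\le w$, player $i$ is worse off in both AL models. In the avg-EQ model, if $c_v$ has $f$ friends and $e$ enemies in $C$, then $2\cdot\util_i(C)=n+1+(n-1)f-2e$. This is maximized only by $S_v$, so $i$ is again worse off.

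Suppose next that $C$ contains no dummy player. Then every member of $C$ other than $z$ has at most $r$ friends in~$C$. Let $A$ be the set of vertex players in~$C$. If $A=\emptyset$, then nobody has a friend in~$C$, so nobody is better off. Otherwise, let $i\in A$ have maximum degree $\Delta$ in $G[A]$. This graph has an independent set of size at least $|A|/(\Delta+1)$, so $|A|/(\Delta+1)\le rk$. If $i$ has no friend in $C$, then $i$ is worse off, so assume that $i$ has one. If $z\in C$, then $d_C(z)=|A|$ and $d_C(i)\ge\Delta+1$. Whether or not $z\in C$, we therefore get $a_C(i)\le r+|A|/(\Delta+1)\le2rk$, and by~\eqref{eq:star},
\[
\util_i(C)\le n\cdot\max\{d_C(i),a_C(i)\}\le2nrk<nt/2\le\util_i(\Gamma).
\]
Hence $\Gamma$ is strictly core-stable.

Finally, verifying strict core stability is in coNP, since a violating coalition can be checked in polynomial time.
\end{proof}

\section{Conclusions and Open Questions}

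Under EQ and AL preferences, whether based on averages or on minima, an AHG can have an empty core, but a $2$-core-stable coalition structure always exists and is easy to find. Average-based altruism forces gains of less than one friend, and none at all once the friend weight reaches $n^2/4$. Minimum-based altruism can force gains of linearly many friends at every friend weight.

The most immediate open question is the best factor for min-based AHGs, which lies between $1+\frac1{257}$ and~$2$. We have not tried to optimize the lower bound. For average-based AHGs, we do not know the best multiplicative factor, nor the optimal constants in the additive bound and in the threshold for the friend weight. The best auditing factor under min-EQ preferences is open as well.

It would also be interesting to study populations in which the players differ in their altruism. The proof of Theorem~\ref{thm:min-upper} allows min-EQ and min-AL players to be mixed, and the proof of Theorem~\ref{thm:avg-upper}(a) allows avg-EQ, avg-AL, and purely friend-oriented players to be mixed. Is a constant factor still achievable when min-based players share a game with selfish or average-based ones?

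\begin{thebibliography}{99}\small

\bibitem{ABS} H.~Aziz, F.~Brandt \& H.~G.~Seedig (2013): \emph{Computing Desirable Partitions in Additively Separable Hedonic Games}. Artificial Intelligence 195, pp.~316--334.

\bibitem{AS} H.~Aziz \& R.~Savani (2016): \emph{Hedonic Games}. In: Handbook of Computational Social Choice, chapter~15, Cambridge University Press.

\bibitem{BER} M.~Bullinger, E.~Elkind \& J.~Rothe (2024): \emph{Cooperative Game Theory}. In: Economics and Computation, 2nd edition, Springer.

\bibitem{BK} M.~Bullinger \& S.~Kober (2021): \emph{Loyalty in Cardinal Hedonic Games}. In: Proc.\ IJCAI 2021.

\bibitem{DP} T.~Demeulemeester \& J.~Peters (2024): \emph{Quantifying Core Stability Relaxations in Hedonic Games}. arXiv:2412.01666.

\bibitem{DBHS} D.~Dimitrov, P.~Borm, R.~Hendrickx \& S.~C.~Sung (2006): \emph{Simple Priorities and Core Stability in Hedonic Games}. Social Choice and Welfare 26(2), pp.~421--433.

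\bibitem{FMM} A.~Fanelli, G.~Monaco \& L.~Moscardelli (2021): \emph{Relaxed Core Stability in Fractional Hedonic Games}. In: Proc.\ IJCAI 2021.

\bibitem{GS} D.~Gale \& L.~S.~Shapley (1962): \emph{College Admissions and the Stability of Marriage}. American Mathematical Monthly 69(1), pp.~9--15.

\bibitem{KNRRRSW} A.~M.~Kerkmann, N.-T.~Nguyen, A.~Rey, L.~Rey, J.~Rothe, L.~Schend \& A.~Wiechers (2022): \emph{Altruistic Hedonic Games}. Journal of Artificial Intelligence Research 75, pp.~129--169.

\bibitem{MB} D.~W.~Matula \& L.~L.~Beck (1983): \emph{Smallest-Last Ordering and Clustering and Graph Coloring Algorithms}. Journal of the ACM 30(3), pp.~417--427.

\bibitem{Mil} L.~H.~Miles (2017): \emph{A Simulator for Hedonic Games}. arXiv:1706.08501.

\bibitem{MSW} K.~Munagala, Y.~Shen \& K.~Wang (2022): \emph{Auditing for Core Stability in Participatory Budgeting}. In: Proc.\ WINE 2022. arXiv:2209.14468.

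\bibitem{NRRRS} N.-T.~Nguyen, A.~Rey, L.~Rey, J.~Rothe \& L.~Schend (2016): \emph{Altruistic Hedonic Games}. In: Proc.\ AAMAS 2016.

\bibitem{RS} J.~Rothe \& I.~Schlotter (2025): \emph{Solving Four Open Problems about Core Stability in Altruistic Hedonic Games}. In: Proc.\ TARK 2025, EPTCS 437, pp.~15--29. arXiv:2511.22370.

\bibitem{Wie} H.~Wielandt (1950): \emph{Unzerlegbare, nicht negative Matrizen}. Mathematische Zeitschrift 52, pp.~642--648.

\bibitem{Zuc} D.~Zuckerman (2007): \emph{Linear Degree Extractors and the Inapproximability of Max Clique and Chromatic Number}. Theory of Computing 3, pp.~103--128.

\end{thebibliography}

\end{document}
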